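# How Little Sleep Does the Two-Process Model Need? Monophasic and Polyphasic Schedules under Bounded Wake Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeldon, Dijk and Derks showed that the slow dynamics of the Phillips–Robinson (PR) model with a hard switch is a two-process model, and interpreted wake effort as raising the upper threshold. We ask how little sleep the two-process model needs when wake effort is bounded and sleep can be scheduled freely.

For any circadian waveform with finitely many harmonics, we identify the infimum of daily sleep and the rate at which it is approached as more sleeps are allowed. For a sinusoidal waveform, one consolidated sleep attains the infimum exactly when the circadian amplitude is at least an explicit critical value.

We also show that, for a whole number of sleeps per day on average, a schedule that repeats daily is optimal in two cases. In the first, the threshold never falls faster than the homeostat does during sleep. In the second, the time constants are equal, the waveform is sinusoidal and the mean threshold is at least half the upper asymptote. Without any such hypothesis the statement is false.

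The two standard parameter sets give very different answers. With the classical parameters and no effort, frequent naps save more than 2.2 hours a day over the best monophasic schedule. With the parameters derived from the PR model, no schedule saves as much as 35 seconds a day at any level of effort.

## 1 Background

It has long been suggested that people who must cut down on sleep should divide it into several short episodes [1], although a systematic review found no evidence of benefit [2]. A related question is whether sleep should be the same every day, or restricted on some days and recovered on others. Models of sleep regulation are used to design schedules, so it is worth knowing what they predict.

In the two-process model [3, 4], a homeostatic pressure moves between thresholds that follow the circadian rhythm. In the PR model [5], switching results from mutual inhibition between two groups of neurons. Skeldon, Dijk and Derks [6] related the parameters of the two models. They also showed that the wake effort of [7] corresponds to the amount by which the upper threshold must be raised to keep the model awake. They pointed out that the resulting parameters differ greatly from the classical ones, and that the homeostat then travels well outside the thresholds. Later analyses have concentrated on the bifurcations of spontaneous sleep [8, 9].

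Imposed schedules have been studied by simulation and numerical optimisation [10, 11], and in connection with the optimal control of entrainment [12]. In [13], a PR-type model is used to compute the sleep needed from a given bedtime in order to wake without effort. We know of no previous result that minimises long-run sleep over all schedules, periodic or not.

Several of the ideas we use come from other subjects. Relaxing an on–off control and then recovering it by rapid switching is standard, for example for thermostats [14]. A different periodic control problem for a scalar linear equation is solved in [15]. The ordering of our optimal schedules is that of Aubry–Mather theory [16, 17] and of Hajek's regular sequences [18]. Our proof adapts the variational approach of [16], using systematic sampling [19]. The square-root rule for spacing naps is familiar from quantisation [20].

The particular difficulty here is that the constraint on effort applies only during wake. When the homeostat overshoots the threshold, the usual rearrangement arguments need not respect the constraint, and their conclusion can fail.

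Sections 3 and 4 state the results, and the proofs are in the Appendices.

## 2 Sleep models and sleep schedules

### 2.1 The two-process model

Let $T=24$ hrs and $\omega=2\pi/T$. Write $s=1$ during sleep and $s=0$ during wake. The homeostatic pressure satisfies

$$
\dot H=(1-s)\,\alpha(H)-s\,\beta(H),\qquad \alpha(H)=\frac{\mu-H}{\chi_w},\qquad \beta(H)=\frac{H}{\chi_s}. \tag{1}
$$

The thresholds are $H^\pm(t)=H_0^\pm+aC(t)$, where $a>0$ and $C$ is a trigonometric polynomial of period $T$. We call the model *sinusoidal* if $C=\cos\omega t$.

We compare two sinusoidal parameter sets from [6]. The first is the classical set of [4]. The second describes the slow dynamics of the PR model with a hard switch.

| | $\mu$ | $\chi_s$ (hrs) | $\chi_w$ (hrs) | $a$ | $H_0^+$ | $H_0^-$ |
|---|---|---|---|---|---|---|
| Classical | 1 | 4.2 | 18.2 | 0.1 | 0.60 | 0.17 |
| PR | 21.35 | 45 | 45 | 2.9 | 15.5 | 14.5 |

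### 2.2 Wake effort and admissible schedules

Following [6], we measure wake effort by $\max(H-H^+,0)$ during wake. The effort never exceeds $E\ge0$ precisely when

$$
H(t)\le h(t):=h_0+aC(t)\quad\text{whenever } s(t)=0,\qquad h_0=H_0^++E. \tag{2}
$$

We assume throughout that $\min h<\mu$ and $\max h>0$. Otherwise either sleep is unnecessary or wake is impossible.

A *schedule* is a function $s:[0,\infty)\to\{0,1\}$ with finitely many switches in each bounded interval. It is *admissible* if (2) holds for some $H(0)\in(0,\mu)$. Its *daily sleep* and its *frequency* are, respectively,

$$
\liminf_{n\to\infty}\frac1n\int_0^{nT}s\,dt
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\#\{\text{sleep onsets in }[0,nT]\}}{n}.
$$

For $\rho>0$, let $S(\rho)$ be the infimum of daily sleep over admissible schedules of frequency at most $\rho$.

Sleep may begin and end at any time, so the lower threshold is not imposed. Our lower bounds remain valid if it is imposed, and the schedules compared in Section 4.3 respect it.

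## 3 The least sleep for a given wake effort

Consider the two-process model with both thresholds placed at $h$. It sleeps when $H>h$ and is awake when $H<h$. When $H=h$, we allow any $s\in[0,1]$ in (1), representing rapid alternation.

This system has a unique periodic solution $H^*$, which we call the *envelope*. Let $s^*$ be its sleep fraction. Each day the envelope consists of finitely many pieces of three kinds:

- *sleep arcs*, where $H^*>h$;
- *wake arcs*, where $H^*<h$;
- *sliding intervals*, of positive length, where $H^*=h$.

Define

$$
S_\infty=\int_0^T s^*\,dt,\qquad
L=\int_0^T\sqrt{\frac{\mu\,s^*(1-s^*)}{\chi_s(\mu-H^*)+\chi_wH^*}}\;dt. \tag{3}
$$

Then $L=0$ exactly when there are no sliding intervals. These facts are proved in Appendix A.

**Theorem 1.** *Every admissible schedule has daily sleep at least $S_\infty$. If $L=0$, the envelope is itself an admissible schedule. If $L>0$, then $S(\rho)>S_\infty$ for every $\rho$, and*

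$$
S(\rho)=S_\infty+\frac{L^2}{2\rho}+o(1/\rho)\qquad\text{as }\rho\to\infty. \tag{4}
$$

The schedules that realise (4) follow the envelope along its arcs. On the sliding intervals they take naps at a rate proportional to the integrand of $L$.

## 4 Monophasic and polyphasic schedules

### 4.1 Regular and irregular sleep

A schedule of frequency one need not be monophasic. It could, for instance, combine nights without sleep and days with naps. The next result gives two cases in which this freedom is of no use.

**Theorem 2.** *Suppose that one of the following holds:*

- *(I) $\dot h\ge-h/\chi_s$ at all times;*
- *(II) the model is sinusoidal, $\chi_s=\chi_w$ and $h_0\ge\mu/2$.*

*Then, for every integer $N\ge1$, $S(N)$ is attained by a schedule that repeats every day.*

*If in addition $L>0$, then $S$ is convex and strictly decreasing, and $S(\rho)$ is attained for every $\rho>0$. For rational $\rho=p/q$ there is then an optimal schedule that repeats every $q$ days and has*

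$$
\lfloor (j+1)\rho-\theta\rfloor-\lfloor j\rho-\theta\rfloor \tag{5}
$$

*sleep onsets on day $j$, for some $\theta\in[0,1)$.*

At every level of effort, the classical parameters satisfy (I) and the PR parameters satisfy (II).

For $\rho=4/3$, $3/2$ and $5/3$, formula (5) gives the patterns $\{1,1,2\}$, $\{1,2\}$ and $\{1,2,2\}$. These are the period-adding patterns discussed in [6] for spontaneous sleep, here arising as minimisers.

Some hypothesis is needed.

**Proposition 3.** *For any common time constant $\chi_s=\chi_w$, there is a positive trigonometric polynomial $h$ with the following property. An admissible two-day schedule of frequency one has less daily sleep than every admissible schedule with one sleep that repeats daily.*

### 4.2 When one sleep is enough

Suppose that the model sleeps for $d$ hours and is awake for $\ell=T-d$ hours each day. The peak and trough of the periodic solution of (1) are

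$$
P=\mu\left(1+\frac{1-e^{-d/\chi_s}}{e^{\ell/\chi_w}-1}\right)^{-1},\qquad M=Pe^{-d/\chi_s}. \tag{6}
$$

Both decrease with $d$. Put $\Delta=P-M$ and $\delta=\omega d/2$, and define

$$
B=\max\left\{\frac{2(\mu-M)}{\omega\chi_w}+\Delta\cot\delta,\ \frac{2P}{\omega\chi_s}-\Delta\cot\delta\right\},
\qquad
a_c(d)=\frac{\sqrt{\Delta^2+B^2}}{2\sin\delta}.
$$

**Theorem 4.** *Let the model be sinusoidal, with any time constants, and put $d=S_\infty$. If $a\ge a_c(d)$, then one sleep of length $d$ each day is optimal among all admissible schedules, and*

$$
h_0=\tfrac12(P+M)+\tfrac12\cot\delta\,\sqrt{4a^2\sin^2\delta-\Delta^2}. \tag{7}
$$

*If $a<a_c(d)$, then $L>0$, so no schedule of finite frequency is optimal among all admissible schedules.*

For the PR parameters, $a_c$ is approximately $2.21$, $2.73$ and $3.16$ at $d=8$, $6$ and $5$ hrs, while $a=2.9$. A single sleep is therefore exactly optimal at eight or six hours a day, but not at five. For the classical parameters, $a_c(8)\approx0.57$, which is far above $a=0.1$.

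### 4.3 Comparison of the two parameter sets

Even when napping helps with the PR parameters, the gain is tiny.

**Theorem 5.**

*(a) For the classical parameters with $E=0$,*

$$
5.70<S(1)<5.71\ \text{hrs},\qquad 3.26<S_\infty<3.49\ \text{hrs}.
$$

*Hence sufficiently frequent naps save more than 2.2 hours a day.*

*(b) For the PR parameters and every $E\in[0,8.75)$, there is an admissible daily schedule with one sleep whose length exceeds $S_\infty$ by less than 35 seconds.*

*In both parts the schedules can be chosen with $H\ge H^-$ throughout sleep.*

For $E\ge8.75$ the PR parameters require no sleep, so (b) covers every level of effort at which the question arises.

### 4.4 Average sleepiness

The same contrast appears when we replace the peak effort by an average. The difference $H-aC$ is a common measure of sleepiness [6]. Drop the constraint (2), and consider all schedules for which $n^{-1}\int_0^{nT}s\,dt\to d\in(0,T)$. Their *average waking sleepiness* is

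$$
\liminf_{n\to\infty}\frac1{n\ell}\int_0^{nT}(1-s)(H-aC)\,dt.
$$

**Theorem 6.** *Let the model be sinusoidal with $\chi_s=\chi_w=\chi$. One daily sleep centred on the circadian minimum minimises average waking sleepiness among these schedules if and only if*

$$
a\omega\sin\frac{\omega d}{2}\ \ge\ \frac{2\mu/\chi}{\coth(d/2\chi)+\coth(\ell/2\chi)}. \tag{8}
$$

*This holds for every $d$ if and only if $a\omega^2\chi^2\ge2\mu$.*

With the PR values of $a$ and $\mu$, the last condition holds for $\chi\ge14.7$ hrs, and so in particular for $\chi=45$ hrs.

For the classical parameters with $d=8$ hrs, the best single sleep gives an average of about $0.355$. Evenly spaced naps give a value that tends to about $0.316$ as their number increases.

## 5 Discussion

In [6] the difference between the two parameter sets was raised as a concern for applications such as shift design. Theorem 5 shows how large the consequences can be. Both sets produce ordinary monophasic sleep, yet one predicts that napping saves hours and the other that it saves at most seconds.

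The explanation lies in the slopes. With the classical parameters, the homeostat can keep pace with the threshold for much of the day. Naps then hold $H$ near its highest permitted value, where sleep is most efficient. With the PR parameters, the threshold usually moves faster than the homeostat, and there is almost no opportunity to follow it. Split-sleep protocols should therefore be a sensitive test of the parameters.

These results concern the two-process model, and hence the slow dynamics of the PR model with a hard switch, with effort interpreted as in [6]. We have not proved them for the sigmoidal PR model. The model also omits sleep inertia, the time taken to fall asleep and the effect of light on the circadian clock, so the saving in Theorem 5(a) is not a recommendation.

We do not know whether daily repetition remains optimal for every sinusoidal model outside cases (I) and (II).

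## Appendix A: The envelope

In Appendices A–D we scale $H$ and $h$ so that $\mu=1$. A *trajectory* is a solution of (1) in $[0,1]$ with measurable $s\in[0,1]$.

**Comparison.** The right-hand side of (1) decreases in $s$, and its derivative in $H$ is at most $-1/\max(\chi_s,\chi_w)$. This gives the following principle.

> If two trajectories satisfy $s_1\ge s_2$ whenever $H_1>H_2$, then $(H_1-H_2)_+$ decays at least at the exponential rate $1/\max(\chi_s,\chi_w)$.

A differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values, has a solution through every point, and the solution continues while it stays bounded [21, §7]. This applies to the system in Section 3, for which $[0,1]$ is forward invariant.

Any two of its solutions satisfy the hypothesis of the principle, because $s_2>0$ and $H_1>H_2$ imply $H_1>h$. The one-day map is therefore well defined and is a contraction. Its fixed point gives $H^*$. The same argument shows that raising $h$ cannot lower $H^*$.

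If $H^*$ took the value $0$ or $1$, it would do so at all earlier times, and hence always. Our assumptions on $h$ exclude this, so $0<H^*<1$.

Now take an admissible schedule. Replacing $H(0)$ by $\min(H(0),H^*(0))$ preserves admissibility. If $H>H^*$ during wake, then $H^*<h$, so $s^*=0$. Thus $s\ge s^*$ whenever $H>H^*$, and the principle gives

$$
H(t)\le H^*(t)\qquad\text{for all }t\ge0. \tag{9}
$$

Define the strictly decreasing function

$$
k(H)=\frac{\alpha}{\alpha+\beta}=\frac{\chi_s(1-H)}{\chi_s(1-H)+\chi_wH}.
$$

Solving (1) for $s$ shows that every trajectory satisfies

$$
\int_t^{t'}s=\int_t^{t'}k(H)-\int_{H(t)}^{H(t')}\frac{dH}{\alpha+\beta}. \tag{10}
$$

The last term is bounded. Hence $S_\infty=\int_0^Tk(H^*)\,dt\in(0,T)$, and by (9) every admissible schedule has daily sleep at least $S_\infty$.

**Arcs and sliding intervals.** Put $f_s=\dot h+\beta(h)$ and $f_w=\dot h-\alpha(h)$. Neither trigonometric polynomial vanishes identically, since that would force $h\equiv0$ or $h\equiv1$. During sleep and wake, respectively,

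$$
\frac{d}{dt}\big[(H-h)e^{t/\chi_s}\big]=-f_se^{t/\chi_s},\qquad
\frac{d}{dt}\big[(H-h)e^{t/\chi_w}\big]=-f_we^{t/\chi_w}. \tag{11}
$$

Arcs are bounded, because $H^*$ is periodic and is strictly monotone on each arc. On a sleep arc the first bracket has an interior maximum, at which $f_s$ changes from negative to positive. Similarly, each wake arc contains a point at which $f_w$ changes from positive to negative.

There are therefore finitely many arcs per day. In the sinusoidal case there is at most one of each kind.

The rest of the day consists of finitely many points and sliding intervals. On a sliding interval,

$$
f_w\le0\le f_s,\qquad s^*=\frac{-f_w}{\alpha+\beta},\qquad 1-s^*=\frac{f_s}{\alpha+\beta}. \tag{12}
$$

Thus $0<s^*<1$ there, except at finitely many points per day. So $L=0$ exactly when there is no sliding, and the envelope is then an admissible schedule.

**Identities for a sinusoid.** Let $h=h_0+a\cos\omega t$, $t_a=t_m-d/2$ and $t_b=t_m+d/2$, where $0<d<T$. With $\delta=\omega d/2$,

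$$
\begin{aligned}
h(t_a)-h(t_b)&=2a\sin\omega t_m\,\sin\delta,\\
\dot h(t_b)-\dot h(t_a)&=-2a\omega\cos\omega t_m\,\sin\delta,\\
\dot h(t_a)+\dot h(t_b)&=-\omega\,\big(h(t_a)-h(t_b)\big)\cot\delta.
\end{aligned} \tag{13}
$$

## Appendix B: A convex problem for the sleep onset times

**The cost of one sleep.** For $t\le t'$, take the sleep solution through $(t,H^*(t))$ and the wake solution through $(t',H^*(t'))$. Both lie on or below $H^*$ on $[t,t']$. We call their maximum the *tooth* from $t$ to $t'$.

The tooth is a trajectory that sleeps and then wakes, where either part may be empty. It agrees with $H^*$ at both ends. Any trajectory on $[t,t']$ that lies below $H^*$, and that sleeps and then wakes, also lies below the tooth.

Let $\mathcal E(t,t')$ be the sleep taken by the tooth minus that taken by the envelope. By (10), it equals the integral of $k(\text{tooth})-k(H^*)$.

To compute it, introduce

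$$
\xi=t+\chi_s\log H,\qquad \eta=t+\chi_w\log(1-H).
$$

Along a trajectory, $\dot\xi=(1-s)/(1-k)$ and $\dot\eta=s/k$. The difference $\xi-\eta$ is an increasing function of $H$ that maps $(0,1)$ onto $\mathbb R$. So we can write $k(H)=\kappa(\xi-\eta)$, and differentiation gives

$$
-\kappa'=\frac{k(1-k)}{\chi_s(1-H)+\chi_wH}. \tag{14}
$$

Let $X(t)$ and $Y(t)$ be the values of $\xi$ and $\eta$ on the envelope. Both are Lipschitz and nondecreasing, and both increase by $T$ each day.

During the sleep of the tooth, $\xi=X(t)$ while $\eta$ runs from $Y(t)$ to $Y(t')$. Since $s=\kappa\dot\eta$,

$$
\mathcal E(t,t')=\int_t^{t'}\big[\kappa(X(t)-Y(y))-\kappa(X(y)-Y(y))\big]\dot Y(y)\,dy
=\iint_{t<x<y<t'}m\,dx\,dy, \tag{15}
$$

where

$$
m(x,y)=-\kappa'\big(X(x)-Y(y)\big)\,\dot X(x)\,\dot Y(y)\ \ge0.
$$

The kernel satisfies $m(x+T,y+T)=m(x,y)$ and $\int_x^\infty m\,dy=1-s^*(x)$. It is continuous when $x$ and $y$ range over one sliding interval. By (14), $\sqrt{m(t,t)}$ is the integrand of $L$.

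**The convex problem.** For a $T$-periodic nonnegative measure $\nu$ on $\mathbb R$, define

$$
\Phi(\nu)=\int_0^T\!\!\int_x^\infty\big(1-\nu(x,y]\big)_+\,m(x,y)\,dy\,dx.
$$

Let $\phi(\rho)$ be the minimum of $\Phi$ over measures with mass $\rho$ per day. These measures form a weakly compact set, and $\Phi$ is weakly continuous by dominated convergence, so the minimum exists.

The functional $\Phi$ is convex and cannot increase when mass is added. Hence $\phi$ is convex and nonincreasing, and it is continuous for $\rho>0$.

**Lemma 7.** *For every $\rho>0$, $S(\rho)\ge S_\infty+\phi(\rho)$.*

*Proof.* Take an admissible schedule of frequency at most $\rho$, with $H\le H^*$. Let $0=t_0<\dots<t_J=nT$ consist of $0$, $nT$ and the sleep onsets between them. On each $[t_i,t_{i+1}]$ the trajectory lies below the tooth. By (10),

$$
\int_0^{nT}s\ \ge\ nS_\infty+\sum_i\mathcal E(t_i,t_{i+1})-O(1).
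$$

Extend the set $\{t_i\}$ with period $nT$, and let $N(x,y)$ count its points in $(x,y]$. By (15) and convexity,

$$
\sum_i\mathcal E(t_i,t_{i+1})=\int_0^T\!\!\int_x^\infty\sum_{j=0}^{n-1}\big(1-N(x+jT,y+jT)\big)_+\,m\,dy\,dx\ \ge\ n\Phi(\nu),
$$

where $\nu(x,y]=n^{-1}\sum_jN(x+jT,y+jT)$. This measure is $T$-periodic, with mass $J/n$ per day. Since $\limsup J/n\le\rho$, the result follows. ∎

**From a measure to a schedule.** Given $\nu$ with mass $\rho>0$ per day, define $F$ by $F(0)=0$ and $F(y)-F(x)=\nu(x,y]$. For $\theta\in[0,1)$ put

$$
t_i(\theta)=\min\{t:F(t)\ge i+\theta\},\qquad i\in\mathbb Z. \tag{16}
$$

Then $t_i\in(x,y]$ exactly when $F(x)<i+\theta\le F(y)$. The number of these points on day $j$, counted with multiplicity, is therefore (5).

If $\theta$ is uniformly distributed, the expected number of points in $(x,y]$ is $\nu(x,y]$. The probability that there are none is $(1-\nu(x,y])_+$.

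Join consecutive points by teeth. This gives a schedule of frequency at most $\rho$, which need not be admissible. The teeth have uniformly bounded length, so by (15) the expected sleep in $[0,nT]$ is $n(S_\infty+\Phi(\nu))+O(1)$. Fatou's lemma gives

$$
\int_0^1(\text{daily sleep of the schedule }\theta)\,d\theta\ \le\ S_\infty+\Phi(\nu). \tag{17}
$$

**Proof of Theorem 1.** After Appendix A, only the case $L>0$ remains.

Given $\nu$, choose a point $t$ inside a sliding interval that has $m(t,t)>0$ and is not an atom of $\nu$. The integrand of $\Phi$ is positive near $(t,t)$. Hence $\phi(\rho)>0$, and Lemma 7 gives $S(\rho)>S_\infty$.

Fix $\varepsilon\in(0,L)$. Partition the sliding intervals in $[0,T]$ into pieces $J_1,\dots,J_r$, and let $g_i$ and $G_i$ be the minimum and maximum of $m$ on $J_i\times J_i$. For a fine enough partition,

$$
\sum_i\sqrt{g_i}\,|J_i|\ge L-\varepsilon,\qquad L':=\sum_i\sqrt{G_i}\,|J_i|\le L+\varepsilon.
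$$

If $n$ points are placed in $J_i$, the pairs $x<y$ in $J_i$ that they do not separate have area at least $|J_i|^2/(2(n+1))$. Apply this to the points (16) and average over $\theta$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\Phi(\nu)\ \ge\ \sum_i\frac{g_i|J_i|^2}{2(\nu(J_i)+1)}\ \ge\ \frac{(L-\varepsilon)^2}{2(\rho+r)}.
$$

With Lemma 7, this is the lower bound in (4).

For the upper bound, divide $J_i$ into $\lceil\lambda\sqrt{G_i}\,|J_i|\rceil$ equal parts, and replace the envelope by a tooth on each part. Keep the envelope elsewhere, and repeat daily. This schedule is admissible, since $H\le H^*=h$ on the sliding intervals.

Its frequency is at most $\lambda L'+c$, where $c$ does not depend on $\lambda$. By (15), its daily sleep is at most $S_\infty+L'/(2\lambda)$. Take $\lambda=(\rho-c)/L'$, let $\rho\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C: Regular schedules

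The schedules (16) can be made admissible under the condition

$$
f_w\le0\quad\text{on every sleep arc.} \tag{18}
$$

**Lemma 8.** *If (18) holds, then $S(\rho)=S_\infty+\phi(\rho)$ for every $\rho>0$, and this value is attained by a schedule of the form (16).*

*Proof.* Take a minimiser $\nu$, and move its mass in each open sleep arc $(t_a,t_b)$ to $t_a$. For $x$ outside the closed sleep arcs, this cannot decrease $\nu(x,y]$. For $x$ inside a sleep arc, $m(x,y)=0$ because $\dot X(x)=0$. So the new measure is also a minimiser. None of its points (16) lies in an open sleep arc.

Suppose that a tooth ending at one of these points is awake at time $t$. If $t$ is not in a sleep arc, then $H(t)\le H^*(t)\le h(t)$.

If $t$ lies in the sleep arc $(t_a,t_b)$, the tooth cannot end before $t_b$, so it is awake on $[t,t_b]$. By (11) and (18), $(H-h)e^{t/\chi_w}$ is nondecreasing on that interval. Since $H(t_b)\le H^*(t_b)=h(t_b)$, we again have $H(t)\le h(t)$.

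Every $\theta$ therefore gives an admissible schedule. By Lemma 7 and (17), almost every $\theta$ gives daily sleep $S_\infty+\phi(\rho)$. ∎

**Lemma 9.** *In case (II), $L>0$ implies (18).*

*Proof.* Write $\chi$ for the common time constant, so that $k=1-H$. If $h_0=1/2$, then $1-H^*(t+T/2)$ is also a periodic solution. By uniqueness it equals $H^*$, and so $S_\infty=T/2$. Raising $h_0$ cannot lower $H^*$, so $S_\infty\le T/2$ throughout case (II).

The function $f=h+\chi\dot h$ is a sinusoid with mean $h_0$, and $f_s=f/\chi$ and $f_w=(f-1)/\chi$. Suppose that $L>0$ and that $f>1$ somewhere on the sleep arc $(t_a,t_b)$. The length $d$ of this arc is at most $T/2$.

The sinusoid $f$ then takes values both below $0$ and above $1$. Choose $n_1<n_2<p_1<p_2<n_1+T$ so that

$$
f<0\text{ on }(n_1,n_2),\qquad f>1\text{ on }(p_1,p_2),
$$

with both intervals maximal and $n_2\in(t_a,t_b)$.

By (11), $f<0$ just after $t_a$, so $t_a\in[n_1,n_2)$. Also $f(n_2+T/2)=2h_0\ge1$, so $n_2+T/2\le p_2$. It follows that $p_1<t_b<p_2$, and hence $f(t_b)>1$.

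A wake arc must therefore begin at $t_b$. There is only one arc of each kind per day, so a sliding interval runs from the end of this wake arc to $t_a+T$. By (12), $f(t_a)\ge0$, and hence $f(t_a)=0$.

Put $\Delta=h(t_a)-h(t_b)>0$, $\ell=T-d$ and

$$
\psi(r)=\frac1{\chi(1-e^{-r/\chi})}.
$$

Along the sleep arc, $\Delta=h(t_a)(1-e^{-d/\chi})$. So $f(t_a)=0$ gives $\dot h(t_a)=-\Delta\psi(d)$.

The envelope regains $\Delta$ in time $\ell$, rising no faster than it would during wake. Hence $\Delta\le(1-h(t_b))(1-e^{-\ell/\chi})$. So $f(t_b)>1$ gives $\dot h(t_b)>\Delta\psi(\ell)$.

The last identity in (13) now yields

$$
\psi(d)-\psi(\ell)>\omega\cot(\omega d/2).
$$

However, for $0<r<T$,

$$
-\psi'(r)=\frac1{4\chi^2\sinh^2(r/2\chi)}\le\frac1{r^2}\le\frac{\omega^2}{4\sin^2(\omega r/2)}.
$$

Integrating from $d$ to $\ell\ge d$ gives $\psi(d)-\psi(\ell)\le\omega\cot(\omega d/2)$, a contradiction. ∎

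**Proof of Theorem 2.** In case (I), $f_s\ge0$, so there are no sleep arcs. Then (18) holds trivially, and $L>0$ because $S_\infty>0$.

In case (II) with $L=0$, the envelope has one sleep a day and is optimal for every $N\ge1$. In case (II) with $L>0$, Lemma 9 gives (18).

We may therefore assume that $L>0$ and apply Lemma 8. The function $S$ is convex, exceeds $S_\infty$ and tends to $S_\infty$, so it is strictly decreasing.

For $\rho=p/q$, the points (16) satisfy $t_{i+p}=t_i+qT$, so the optimal schedule repeats every $q$ days. All its sleep onsets are among the $t_i$. If it had fewer than $p$ onsets per period, it would attain $S(\rho)$ at a lower frequency, contradicting strict monotonicity. So the $t_i$ are distinct and are exactly the onsets, which proves (5). Taking $q=1$ gives the first assertion. ∎

**Proof of Proposition 3.** Let $P$ and $M$ be given by (6) with six hours of wake. Consider the schedule of period 48 hrs that is awake on $[0,6+\gamma]$ and $[12,18]$. When $\gamma=0$, its periodic trajectory satisfies

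$$
H(6)=(1-e^{-6/\chi})\,\frac{1+e^{-36/\chi}}{1-e^{-48/\chi}}
<(1-e^{-6/\chi})\,\frac{1+e^{-24/\chi}}{1-e^{-48/\chi}}=P.
$$

Fix $\gamma\in(0,1)$ so small that $P':=H(6+\gamma)<P$, and put $I=(12-\gamma/8,\,18+\gamma/8)$. By uniform approximation, there is a positive trigonometric polynomial $h$ of period 24 such that:

- $h>P'$ on $[0,6+\gamma]$ and $h>1$ on $[12,18]$;
- $h<P$ on $[0,24]\setminus I$;
- $h<M$ at both ends of $I$.

The two-day schedule is admissible, has frequency one, and averages $6+\gamma/2$ hours of wake per day.

Now take an admissible daily schedule with one sleep and at least six hours of wake. Its trajectory converges to the periodic one, which therefore also satisfies (2). This has peak at least $P$, so wake must end in $I$. It has trough at least $M$, so wake cannot include either end of $I$. Wake therefore lasts at most $6+\gamma/4$ hours. ∎

## Appendix D: The critical amplitude

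**Proof of Theorem 4.** Suppose that $L=0$. The envelope then consists of one sleep arc $(t_a,t_b)$, of length $d$, and one wake arc. By (6) and (11),

$$
h(t_a)=P,\qquad h(t_b)=M,\qquad f_s(t_a)\le0,\qquad f_w(t_b)\ge0. \tag{19}
$$

These conditions imply $\dot h(t_a)<0<\dot h(t_b)$, so $\cos\omega t_m<0$ in (13). With $R=\sqrt{4a^2\sin^2\delta-\Delta^2}$, the identities (13) give

$$
\dot h(t_a)=-\tfrac\omega2(R+\Delta\cot\delta),\qquad \dot h(t_b)=\tfrac\omega2(R-\Delta\cot\delta).
$$

The two inequalities in (19) are thus equivalent to $R\ge B$. Since $B>0$, this is equivalent to $a\ge a_c(d)$. Adding the two equalities in (19) gives (7).

Conversely, suppose that $a\ge a_c(d)$. Choose $t_m$ with $\sin\omega t_m=\Delta/(2a\sin\delta)$ and $\cos\omega t_m<0$. For the moment, use the threshold whose mean is given by (7). Then (19) holds.

We claim that the periodic trajectory which sleeps on $[t_a,t_b]$ is the envelope for this threshold. Since $f_s-f_w>0$ wherever $0<h<1$, we have $f_s(t_b)>0$.

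Because $f_s$ is a sinusoid, the set $\{f_s\le0\}$ meets $(t_b-T,t_b)$ in a single interval, which contains $t_a$. So on $[t_a,t_b]$, $f_s$ is first nonpositive and then positive. By (11), $(H-h)e^{t/\chi_s}$ first rises and then falls. It vanishes at both ends, so $H\ge h$ during sleep.

In the same way, $f_w(t_b)\ge0>f_w(t_a+T)$ gives $H\le h$ during wake. This proves the claim.

The envelope for the original threshold is ordered with respect to this one, and both have $\int_0^Tk(H^*)\,dt=d$. They therefore coincide. An envelope can switch only on its threshold, so the two thresholds coincide as well, and $L=0$. Theorem 1 completes the proof. ∎

## Appendix E: The two parameter sets

**Proof of Theorem 5(a).** Condition (I) holds because $0.1\sqrt{1+\omega^2\chi_s^2}<0.15<0.6$. By Theorem 2, $S(1)$ is attained by a daily schedule with one sleep.

Its length $d$ must satisfy $P(d)\le\max h=0.7$. So $d\ge d_1$, where $P(d_1)=0.7$. From (6), $P(5.70)\approx0.70006$ and $P(5.71)\approx0.6997$, so $5.70<d_1<5.71$.

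A sleep of length $d_1$ that begins at the circadian maximum is admissible. At time $u/\omega$ before sleep onset, condition (2) reads

$$
3\big(e^{u/(\omega\chi_w)}-1\big)\ge1-\cos u.
$$

The left-hand side is at least $0.629u+0.066u^2$. The right-hand side is at most $0.62u$ for $0\le u\le1.5$, and at most $0.725u$ for all $u\ge0$. So the inequality holds, and $S(1)=d_1$.

For $S_\infty$, consider $g=0.58+0.08\cos\omega t\le h$. Since $0.08\sqrt{1+\omega^2\chi_w^2}<0.42$, the threshold $g$ has $f_w<0<f_s$ everywhere, and so it is its own envelope. Hence $g\le H^*$. Also $H^*\le h$, because there are no sleep arcs.

Here $k(H)=0.39/(0.3+H)-0.3$, and the mean of $1/(b+c\cos\omega t)$ is $1/\sqrt{b^2-c^2}$. Therefore

$$
3.26<24\left(\frac{0.39}{\sqrt{0.8}}-0.3\right)\le S_\infty\le24\left(\frac{0.39}{\sqrt{0.768}}-0.3\right)<3.49.
$$

It remains to check the lower threshold. The schedules with frequent naps in Appendix B converge uniformly to $H^*\ge0.5$, while $H^-\le0.27$.

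The single sleep ends with $H>0.179>H^-$. During this sleep, $\dot H<-0.042$ and $\dot H^->-0.027$. So $H-H^-$ decreases, and is positive throughout. ∎

**Proof of Theorem 5(b).** We use the original units, in which $15.5\le h_0<24.25$. The sinusoid $f=h+\chi\dot h$ has mean $h_0$ and amplitude

$$
A=a\sqrt{1+\omega^2\chi^2}\approx34.29.
$$

By (12), sliding requires $0\le f\le\mu$. This holds on two intervals each day: $W_1$, where $f$ rises, and $W_2$, where $f$ falls.

*Step 1: $W_2$ lies in the wake arc.* We have

$$
(1+\omega^2\chi^2)(h-h_0)=f-h_0-\chi\dot f.
$$

On $W_2$, $|f-h_0|\le24.25$ and $-\chi\dot f\ge\omega\chi\sqrt{A^2-24.25^2}>285$. Hence $h>h_0+1.8$ on $W_2$, and it suffices to show that $H^*<h_0+1.8$ everywhere.

Suppose instead that $H^*(t_0)\ge h_0+1.8$, and put $z=\mu-H^*(t_0)\le4.05$. The envelope rises no faster than it would during wake. So on the preceding day, and hence always,

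$$
\mu-H^*\le ze^{T/\chi}<1.705z.
$$

This gives $S_\infty=\int_0^T(1-H^*/\mu)\,dt<7.8$ hrs.

It also gives $H^*\ge H^*(t_0)-0.705z>h_0-1.45$. The envelope is then asleep whenever $\cos\omega t\le-1/2$, which is eight hours a day. This is a contradiction.

*Step 2: a schedule with one sleep.* Any sliding takes place in $W_1$. The sleep arc, if there is one, contains the left end of $W_1$. So after the wake arc, the envelope has at most a sleep arc followed by one sliding interval $[z_1,z_2]\subset W_1$, and then the next wake arc.

If there is no sliding, the envelope is the required schedule. Otherwise replace it on $[z_1,z_2]$ by a tooth. The sleep of the tooth joins the sleep arc, if there is one, and its wake joins the wake arc. The result is admissible and has one daily sleep, of length $S_\infty+\mathcal E(z_1,z_2)$.

*Step 3: the excess.* Let $H_c$ be the lowest value of the tooth from $x$ to $y$. For equal time constants, (14) gives

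$$
m(x,y)=\frac{(1-s^*(x))\,s^*(y)}{\chi}\cdot\frac{H_c}{H^*(x)}\cdot\frac{\mu-H_c}{\mu-H^*(y)}
\le\frac{(1-s^*(x))\,s^*(y)}{\chi}\,e^{(y-x)/\chi}.
$$

The length of $W_1$ is

$$
w=\frac1\omega\left(\arcsin\frac{h_0}A-\arcsin\frac{h_0-\mu}A\right).
$$

This increases with $h_0$ in our range, and is less than $2.7$ hrs at $h_0=24.25$.

Measure time from the left end of $W_1$. By (12), on the sliding interval,

$$
1-s^*(x)=\frac{f(x)}\mu\le\frac{\omega Ax}\mu,\qquad s^*(y)\le\frac{\omega A(w-y)}\mu.
$$

Since $\omega A<8.98$, equation (15) gives

$$
\mathcal E(z_1,z_2)\le\left(\frac{\omega A}\mu\right)^2\frac{w^4e^{w/\chi}}{24\chi}<0.0093\ \text{hrs}<35\ \text{seconds}.
$$

Finally, during the sleep of the tooth, $h-H$ grows at rate at most $f/\chi$. So it stays below $\omega Aw^2/(2\chi)<0.73$, whereas $h-H^-\ge1$. On the sleep arc, $H>h$. Hence $H>H^-$ throughout sleep. ∎

## Appendix F: Average sleepiness

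**Proof of Theorem 6.** Let $\bar w$ be the wake indicator of the centred monophasic schedule. Let $\bar H$ and $\tilde H$ be the periodic solutions of

$$
\chi\dot{\bar H}+\bar H=\mu\bar w,\qquad -\chi\dot{\tilde H}+\tilde H=\mu\bar w.
$$

For another schedule, put $v=(1-s)-\bar w$ and $D=H-\bar H$, so that $\chi\dot D+D=\mu v$. Integration by parts over $[0,nT]$ gives

$$
\int\bar wD=\int v\tilde H+O(1),\qquad \mu\int vD=\int D^2+O(1).
$$

The total waking sleepiness of this schedule, minus that of the centred one, is therefore

$$
\int v\Psi+\frac1\mu\int D^2+O(1),\qquad \Psi=K-aC,\quad K=\bar H+\tilde H. \tag{20}
$$

The function $K$ is continuously differentiable, is even about mid-sleep and mid-wake, and satisfies $\chi^2\ddot K=K-2\mu\bar w$. With time $r$ measured from mid-sleep,

$$
\dot K=b\,\frac{\sinh(r/\chi)}{\sinh(d/2\chi)}\ \text{ on }[0,d/2],\qquad
\dot K=b\,\frac{\sinh((T/2-r)/\chi)}{\sinh(\ell/2\chi)}\ \text{ on }[d/2,T/2].
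$$

The jump of $\ddot K$ at $d/2$ is $-2\mu/\chi^2$, which shows that $b$ is the right-hand side of (8).

Now $\dot\Psi=\dot K-a\omega\sin\omega r$ is convex on each of these two intervals, and it vanishes at $0$ and $T/2$. Condition (8) says that $\dot\Psi(d/2)\le0$.

If (8) holds, $\Psi$ is thus nonincreasing on $[0,T/2]$. Since $v\ge0$ where $\bar w=0$ and $v\le0$ where $\bar w=1$, we have $v\,(\Psi-\Psi(d/2))\ge0$ everywhere. Also $\int v=o(n)$, so (20) proves optimality.

If (8) fails, exchange sleep and wake on $[d/2-\varepsilon,d/2]$ and $[d/2,d/2+\varepsilon]$ each day. The first term of (20) is then $-\dot\Psi(d/2)\varepsilon^2+o(\varepsilon^2)$ per day. The periodic $D$ is $O(\varepsilon)$ on these intervals and $O(\varepsilon^2)$ elsewhere, so the second term is $O(\varepsilon^3)$ per day. For small $\varepsilon$ the new schedule is strictly better.

For the last assertion, $\coth x\ge1/x$ gives $b\le\mu d\ell/(\chi^2T)$, while $\sin(\omega d/2)\ge\pi d\ell/T^2$. So $a\omega^2\chi^2\ge2\mu$ implies (8) for every $d$. Letting $d\to0$ in (8) gives the converse. ∎

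**The classical values in Section 4.4.** For one sleep of eight hours, the mean of $H$ during wake is $1-\chi_w\Delta/16\approx0.3965$. The largest possible waking mean of $aC$ is $0.1\sin(2\pi/3)/(2\pi/3)\approx0.0413$. Their difference is about $0.355$.

With increasingly frequent, evenly spaced naps, the waking mean of $C$ tends to zero. By (10), $H$ tends to the constant $k^{-1}(1/3)\approx0.316$.
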